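# A Short Proof for the Third Class of Facets of a Constrained Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $I_1=\{1,\dots,n_1\}$ and $J_1=\{1,\dots,n_2\}$, and consider the assignment problem with one side constraint:

$$
\begin{aligned}
\min\quad &\textstyle\sum_{i,j} d_{ij}x_{ij}\\
\text{subject to}\quad &\textstyle\sum_i x_{ij}=1,\quad \sum_j x_{ij}=1,\quad x_{ij}\in\{0,1\}\qquad (i,j=1,\dots,n),\\
&\textstyle\sum_{(i,j)\in I_1\times J_1}x_{ij}=r_1 .
\end{aligned}\tag{1}
$$

Let $Q^{n,r_1}_{n_1,n_2}$ be the convex hull of its feasible solutions. Alfakih, Yi and Murty found two classes of facets of this polytope, and Wang found a third. We give a short, self-contained proof of Wang's theorem for the whole third class. The hypotheses are hers: up to symmetry, the numbers of ones prescribed in the four blocks of the array satisfy $r_1,r_3\ge1$, $r_2\ge2$ and $r_4\ge3$. We rewrite each inequality as $x(E)\le n-2$ for a set of cells $E$, and read the facet property from paths with at most three vertices in one fixed digraph.

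## Chapter 1. Introduction

The Birkhoff polytope is described by its row sums, its column sums and nonnegativity. A single side constraint with 0-1 coefficients makes the integer hull much more complicated. Alfakih, Yi and Murty [1] reduced the problem with such a constraint to the form (1) and gave two classes of facets of $Q^{n,r_1}_{n_1,n_2}$. Wang [6, Lemma 5.0.2 and Theorem 5.0.3] gave a third class, which we recall in Chapter 3.

Wang's proof is the only earlier one that we know. It establishes validity through four cases, one of which branches twice more. For the facet property it lists 35 assignments of order 7, stated to be affinely independent. It then runs an induction on $n$ with four cases, using the dimension theorem and the lifting lemma of [1].

In the proof of Chapter 4, validity is a single count. The facet property follows by comparing assignments that differ from a fixed permutation by one cycle of length at most four. We need no induction, lifting lemma, dimension formula or rank computation, and we use no result of [1] or [6].

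### 1.1. Related Work

The inequalities and the theorem are due to Wang. Lemma 2.1 is the standard indirect method for proving facets [5]. Reducing a family of inequalities to its smallest member is the idea behind the lifting in [1, 6], and behind the work of Balas and Fischetti [2] on the asymmetric traveling salesman polytope. Here we carry it out by restricting to overlapping $7\times7$ subarrays.

The obstruction in Lemma 4.1 is one of parity, like that behind the label constraints of Jia, Svensson and Yuan [3]. Reading perfect matchings as directed cycles is classical. Nägele, Nöbel and Zenklusen [4] use it for the odd-red perfect matching polytope, where they determine coefficients one at a time from tight cycles. Our last step is of the same kind.

## Chapter 2. Preliminaries

### 2.1. Polyhedral Theory

**Lemma 2.1.** *Let $S\subset\mathbb R^s$ be finite, let $a\cdot x\le a_0$ hold on $S$, and let $T$ be the set of points of $S$ where equality holds. Suppose that $\emptyset\ne T\ne S$, and that every linear function constant on $T$ is the sum of a multiple of $a\cdot x$ and a linear function constant on $S$. Then $a\cdot x\le a_0$ induces a facet of $\operatorname{conv}(S)$.*

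**Proof:** The linear functions constant on a nonempty set $X$ form a space of dimension $s-\dim\operatorname{conv}(X)$. The space for $T$ is spanned by the space for $S$ and the function $a\cdot x$, which is not constant on $S$. Hence $\dim\operatorname{conv}(T)=\dim\operatorname{conv}(S)-1$. ■

### 2.2. Assignments

An *assignment* is an $n\times n$ permutation matrix, and its *cells* are the positions of its ones. It is *feasible* if it satisfies (1). For a set of cells $X$, write $x(X)=\sum_{(i,j)\in X}x_{ij}$.

Let $I_2$ and $J_2$ be the complements of $I_1$ and $J_1$. The four blocks are

$$B_1=I_1\times J_1,\quad B_2=I_1\times J_2,\quad B_3=I_2\times J_2,\quad B_4=I_2\times J_1 .$$

Put $r_2=n_1-r_1$, $r_3=n-n_1-n_2+r_1$ and $r_4=n_2-r_1$. By the row and column sums, every feasible assignment has $x(B_k)=r_k$ for all $k$. Also

$$|I_1|=r_1+r_2,\quad |I_2|=r_3+r_4,\quad |J_1|=r_1+r_4,\quad |J_2|=r_2+r_3 .$$

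## Chapter 3. The Third Class of Inequalities for $Q^{n,r_1}_{n_1,n_2}$

An inequality of the third class has a primary cell $(p,q)$ and three secondary cells. Interchanging $I_1$ with $I_2$, interchanging $J_1$ with $J_2$, and transposing only permute the coordinates and the numbers $r_k$. So we may take the primary cell in $B_1$ and the secondary cells in $B_4$.

Assume

$$r_1\ge1,\qquad r_2\ge2,\qquad r_3\ge1,\qquad r_4\ge3. \tag{2}$$

Choose $(p,q)\in B_1$ and distinct rows $l,m,m'\in I_2$. The secondary cells are $(l,q)$, $(m,q)$ and $(m',q)$. Choose disjoint nonempty sets $C_1,C_2\subseteq J_1\setminus\{q\}$, disjoint nonempty sets $D_1,D_2\subseteq J_2$, and a set $R_1\subseteq I_1\setminus\{p\}$, such that

$$|C_1|+|C_2|=r_1+1,\qquad |D_1|+|D_2|=r_2,\qquad |R_1|=|C_1|+|D_1|-1. \tag{3}$$

In [6], the sets $R_1,C_1,C_2,D_1,D_2$ are called $\widetilde K_R,\bar K_C,\bar{\bar K}_C,\widetilde K_C,\widetilde{\widetilde K}_C$. Name the remaining rows and columns

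$$
\begin{aligned}
R_2&=I_1\setminus(R_1\cup\{p\}), & R_3&=I_2\setminus\{l,m,m'\},\\
C_3&=J_1\setminus(C_1\cup C_2\cup\{q\}), & D_3&=J_2\setminus(D_1\cup D_2).
\end{aligned}
$$

Wang's inequality [6, (33)] is

$$x_{pq}+x_{lq}+x(\{p\}\times D_3)-x(N)\le1, \tag{4}$$

where

$$
\begin{aligned}
N={}&\big(R_1\times(C_2\cup D_2)\big)\cup\big(R_2\times(C_1\cup D_1)\big)\cup\big(\{m\}\times(C_1\cup D_2)\big)\\
&\cup\big(\{m'\}\times(C_2\cup D_1)\big)\cup\big(R_3\times(C_1\cup C_2\cup D_1\cup D_2)\big).
\end{aligned}
$$

From (3) we get $|R_1|+|R_2|=r_1+r_2-1$, $|R_3|=r_3+r_4-3$, $|C_3|=r_4-2$ and $|D_3|=r_3$. Therefore

$$|R_k|=|C_k|+|D_k|-1\qquad(k=1,2,3), \tag{5}$$

and by (2) all nine sets are nonempty.

**Remark.** The condition $r_3\ge1$ is a standing assumption in [6] (see Theorem 4.0.8 and the induction there), and it cannot be dropped. If $r_3=0$, then $D_3=\emptyset$, and equality in (4) forces $x_{mq}=x_{m'q}=0$. Each of these two variables equals 1 in some feasible assignment. So the face of (4) lies strictly inside the proper face $x_{mq}=0$.

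## Chapter 4. Proof that the Third Class Is Facet-Inducing

The rows fall into seven classes, and so do the columns. We number the classes as in Table 4.1, which shows the coefficients of (4). Let $E$ be the set of cells whose entries are boxed.

$$
\begin{array}{cc|ccccccc}
 & &0&1&2&3&4&5&6\\
 & &q&D_1&C_1&D_2&C_2&D_3&C_3\\ \hline
0&l  &1&0&0&0&0&0&0\\
1&R_1&0&\boxed0&\boxed0&-1&-1&\boxed0&\boxed0\\
2&m' &0&-1&\boxed0&\boxed0&-1&\boxed0&\boxed0\\
3&R_2&0&-1&-1&\boxed0&\boxed0&\boxed0&\boxed0\\
4&m  &0&\boxed0&-1&-1&\boxed0&\boxed0&\boxed0\\
5&p  &1&0&0&0&0&\boxed1&0\\
6&R_3&0&-1&-1&-1&-1&\boxed0&\boxed0
\end{array}
$$

*Table 4.1. The coefficients of (4) and the set $E$.*

Add 1 to every entry, and then subtract 1 along row $p$, along row $l$ and along column $q$. The result is 1 on $E$ and 0 elsewhere. So on the Birkhoff polytope the left side of (4) equals $x(E)-(n-3)$, and (4) is equivalent to

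$$x(E)\le n-2. \tag{6}$$

**Lemma 4.1.** *Under (2) and (3), inequality (4) is valid for $Q^{n,r_1}_{n_1,n_2}$.*

**Proof:** Suppose that an assignment $x$ has $x(E)\ge n-1$. Row $l$ misses $E$, so every other row uses a cell of $E$. By (5), the rows $R_3\cup\{p\}$ then fill the columns $C_3\cup D_3$, with $p$ taking a column of $D_3$. By (5) again, for $k=1,2$ the rows $R_k$ fill all but one column of $C_k\cup D_k$.

The two columns left over go to $m$ and $m'$. By the table, either both lie in $C_1\cup C_2$ or both lie in $D_1\cup D_2$. Thus $x(B_1)$ is $|C_1|+|C_2|-2=r_1-1$ or $|C_1|+|C_2|=r_1+1$, and $x$ is not feasible. ■

**Theorem 4.2 (Wang).** *Under (2) and (3), inequality (4) is facet-inducing for $Q^{n,r_1}_{n_1,n_2}$.*

Call an assignment *tight* if it is feasible and satisfies (6) with equality. We first describe a supply of tight assignments.

A *core* is a $7\times7$ subarray formed by choosing one row from each row class and one column from each column class. Every cell lies in some core. Within a core, we name rows and columns by their class numbers $0,\dots,6$. The rows in $I_1$ are then the odd ones, and the columns in $J_1$ are the even ones.

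The cells of $E$ in a core are $(1,1),\dots,(6,6)$ and the arcs of the following digraph $G$ on $\{1,\dots,6\}$:

$$1\to2\to3\to4\to1,\qquad u\to5\ \text{ and }\ u\to6\ \ (u=1,2,3,4),\qquad 6\to5 .$$

By (5), for each $k$ we can match the rows of $R_k$ outside the core with the columns of $C_k\cup D_k$ outside the core. Fix such matchings for each core. Together with them, a permutation $\pi$ of $\{0,\dots,6\}$ gives an assignment with cells $(v,\pi(v))$ in the core. We identify $\pi$ with this assignment and write it in cycle notation.

**Lemma 4.3.** *A permutation of a core is feasible if and only if it sends exactly one odd number to an even number. A feasible permutation is tight if and only if exactly two of its seven cells in the core lie outside $E$.*

**Proof:** The $n-7$ fixed cells all lie in $E$, and exactly $(|C_1|-1)+(|C_2|-1)=r_1-1$ of them lie in $B_1$. ■

**Proof of Theorem 4.2:** We apply Lemma 2.1 to (6). By Lemma 4.3, the permutation $(0\ 1)$ is tight, while $(0\ 5\ 1)$ is feasible and not tight.

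Let $b\cdot x$ be constant on the tight assignments. Replacing $b_{ij}$ by $b_{ij}-b_{iq}-b_{lj}+b_{lq}$ changes $b\cdot x$ by a combination of row and column sums. So we may assume that $b$ vanishes on row $l$ and column $q$. Since $x(B_2)$ is constant on feasible assignments, it suffices to show that $b\cdot x$ is a combination of $x(E)$ and $x(B_2)$.

**Step 1: the cells of $E$.** Fix a core. Call a directed path $P=(v_1,\dots,v_k)$ in $G$ *good* if it has at least one odd vertex and its odd vertices are consecutive along $P$. For a good path, the cycle $(0\ v_1\cdots v_k)$ is tight by Lemma 4.3, its two cells outside $E$ being $(0,v_1)$ and $(v_k,0)$. The value of $b\cdot x$ on this cycle is a constant minus

$$f(P)=\sum_{i=1}^{k}b_{v_iv_i}-\sum_{i=1}^{k-1}b_{v_iv_{i+1}} .$$

Hence $f$ has the same value on all good paths. The one-vertex paths give $b_{11}=b_{33}=b_{55}=:\alpha$. For an arc $u\to v$, compare good paths as follows.

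- If $u$ is odd, the paths $(u)$ and $(u,v)$ give $b_{uv}=b_{vv}$.
- If $v$ is odd, the paths $(v)$ and $(u,v)$ give $b_{uv}=b_{uu}$.
- Otherwise $u\in\{2,4\}$ and $v=6$. The paths $(u-1,u)$ and $(u-1,u,6)$ give $b_{u6}=b_{66}$. The paths $(6,5)$ and $(u,6,5)$ give $b_{u6}=b_{uu}$.

The last item shows that $b_{22}=b_{44}=b_{66}=:\beta$. So on the cells of $E$ in the core, $b$ equals $\alpha$ when both indices are odd, that is, in $B_2$, and it equals $\beta$ otherwise.

The numbers $\alpha$ and $\beta$ do not depend on the core. Indeed, given two cores, form a third that agrees with the first in classes 1 and 2 and with the second in classes 3 and 4. It shares $b_{11}$ and $b_{22}$ with the first, and $b_{33}$ and $b_{44}$ with the second.

**Step 2: the remaining cells.** Define $b'$ by

$$b'\cdot x=b\cdot x-\beta\,x(E)-(\alpha-\beta)\,x(B_2).$$

Then $b'$ vanishes on $E$, on row $l$ and on column $q$. The function $b'\cdot x$ is constant on the tight assignments, and evaluating it at $(0\ 1)$ shows that the constant is 0.

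Take any other cell and a core containing it. There the cell is $(u,v)$, where $u$ and $v$ are distinct vertices of $G$ and $u\to v$ is not an arc.

- If $u$ and $v$ have different parity, then $v\to u$ is an arc, because every odd vertex of $G$ is adjacent to every even vertex. Let $\pi=(u\ v)$.
- If they have the same parity, then $v\le4$, since otherwise $u\to v$ would be an arc. Let $w$ follow $v$ on the 4-cycle of $G$. Either $u$ follows $w$ on that cycle or $u\in\{5,6\}$, so $w\to u$ is an arc. Let $\pi=(u\ v\ w)$.

In both cases $\pi$ sends exactly one odd number to an even number, and its only cells outside $E$ are $(0,0)$ and $(u,v)$. So $\pi$ is tight, and evaluating $b'\cdot x$ at $\pi$ gives $b'_{uv}=0$.

Thus $b'=0$, and Lemma 2.1 completes the proof. ■

## Chapter 5. Conclusion

Under (2) and (3), each inequality of Wang's third class says that a feasible assignment has at least two cells outside $E$. It is valid because an assignment with only one cell outside $E$ misses the side constraint by exactly one. It induces a facet because, after normalization, short paths in $G$ determine the coefficients on $E$, and cycles of length two or three determine all the others. The digraph $G$ is the same for every $n$ and for every member of the class.

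## Bibliography

[1] A. Y. Alfakih, T. Yi, and K. G. Murty. Facets of an assignment problem with a 0-1 side constraint. *Journal of Combinatorial Optimization*, 4:365–388, 2000.

[2] E. Balas and M. Fischetti. A lifting procedure for the asymmetric traveling salesman polytope and a large new class of facets. *Mathematical Programming*, 58:325–352, 1993.

[3] X. Jia, O. Svensson, and W. Yuan. The exact bipartite matching polytope has exponential extension complexity. arXiv:2211.09106, 2022.

[4] M. Nägele, C. Nöbel, and R. Zenklusen. On the complexity of the odd-red bipartite perfect matching polytope. arXiv:2603.18232, 2026.

[5] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

[6] L. Wang. *A New Class of Facet-Inducing Inequalities for a Polytope Associated with a Constrained Assignment Problem*. M.Sc. thesis, University of Windsor, 2007.
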